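\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf The Communication Cost of Local Nonconvexity in Nonsmooth Distributed Optimization over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed minimization, over a ball, of a convex weighted sum of Lipschitz local costs that need not be convex. The network is a known strongly connected digraph of diameter $D$, and the lower bounds are for worst-case weights and high dimension. For convex local costs, $O(D/\epsilon)$ communication rounds are known to suffice. We prove that without local convexity the complexity is $\Theta(D/\epsilon^2)$ on every such network with at least three agents. This lower bound uses no oracle or span assumption: agents know their own costs completely, compute without limit, and send arbitrary messages whose length may be exponential in the dimension divided by a power of $1/\epsilon$. We then consider local costs that fall below their tangents by at most $\rho\|y-x\|^{1+\nu}$, where $0<\nu\le1$. For randomized algorithms with subgradient oracles of arbitrarily small positive tolerance, the dimension-free complexity is $D\epsilon^{-1-1/(1+3\nu)}$, up to a factor $\log^2(1/\epsilon)$.
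\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the distributed optimization problem (DOP), networked agents minimize a sum of private cost functions by exchanging messages. When the local costs are convex and Lipschitz, communication is needed much less often than computation. Accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ subgradients, but $O(\epsilon^{-1})$ network-wide exchanges suffice \cite{Lan2020,Scaman2018}. This is optimal among methods whose iterates lie in the span of local information \cite{Arjevani2015,Scaman2018}.

It is natural to ask for convexity of the sum alone \cite{Gade2016}. Zhang, Hao, Liu and Ji \cite{Zhang2022} proposed an adaptive continuous-time algorithm for unbalanced digraphs with the aim of removing local convexity, and remarked that differentiability serves only the analysis. Some condition on the sum beyond uniqueness of its minimizer is needed there, since agents with identical costs and states never leave a common stationary point. Convexity of the sum is the case their examples are meant to illustrate. Their work raises the question studied here: \emph{can local convexity and differentiability both be dropped at no cost?}

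For Lipschitz gradients, dropping local convexity costs at most a logarithmic factor in communication \cite{Ye2023}; see also \cite{Liu2024}. For nonsmooth costs, randomized smoothing needs only a convex sum, but uses $O(n^{1/4}/\epsilon)$ exchanges in dimension $n$ \cite{Scaman2018}. The faster parallel method of \cite{Bubeck2019} also depends on $n$. Work on weakly convex or general Lipschitz local costs \cite{Chen2022,Wan2026} mainly concerns stationary points of a nonconvex sum. To our knowledge, the best dimension-free bounds for a convex sum were $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The centralized lower bound does not close this gap, because an agent may compute as much as it likes between messages.

This paper shows that the cost is polynomial and determines it. There are two contributions.

1) For general Lipschitz local costs and at least three agents, the subgradient method is round-optimal in high dimension among \emph{all} protocols with subexponential messages (Theorem~\ref{thm1}). The model is that of communication complexity, as in \cite{Tsitsiklis1987}: only the number of transmitted bits is restricted. This gives an unconditional quadratic separation between convex and nonconvex local costs.

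2) For nonconvexity of H\"older order $\nu\in(0,1]$, we give a randomized algorithm with exponent $1+1/(1+3\nu)$ (Theorem~\ref{thm2}). A lower bound for oracles with positive tolerance matches it up to a squared logarithm (Theorem~\ref{thm3}). The exponent is $5/4$ for weakly convex costs and tends to $2$ as $\nu\to0$.

Section~\ref{sec2} gives the preliminaries and formulates the problem. Section~\ref{sec3} proves the results, Section~\ref{sec4} gives two examples, and Section~\ref{sec5} concludes.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in Sections~\ref{secalg} and \ref{secconv}, where they may depend on $\nu$.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Graph Theory}
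Let $\mathcal G$ be a digraph on $N\ge2$ agents. In one \emph{round}, every agent computes and then sends a message to each out-neighbor. The diameter $D$ is the largest directed distance between two agents. If $\mathcal G$ is strongly connected, shortest paths to and from a fixed agent form two trees of depth at most $D$. Summing along the first and broadcasting along the second delivers a weighted sum of local vectors to all agents in $2D$ rounds. We call this an \emph{averaging}.

\subsection{Problem Formulation}
Let $\mathcal B\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin. For weights $\theta_i\ge0$ with $\sum_i\theta_i=1$, the DOP is
\begin{equation}\label{dop}
\min_{s\in\mathcal B}f(s),\qquad f=\sum_{i=1}^N\theta_if_i .
\end{equation}
An algorithm \emph{solves} it if, after a fixed number of rounds and with probability at least $2/3$, all agents output points of $\mathcal B$ with error at most $\epsilon$. The graph, the weights, the constants below and the random coins are public.

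\begin{assumption}\label{as1}
The digraph $\mathcal G$ is strongly connected.
\end{assumption}
\begin{assumption}\label{as2}
On the interior of $2\mathcal B$, each $f_i$ is $G$-Lipschitz and $f$ is convex.
\end{assumption}
\begin{assumption}\label{as3}
For some $\rho\ge0$ and $\nu\in(0,1]$, all $x,y$ in that set, and all Clarke subgradients $g\in\partial f_i(x)$,
\[
f_i(y)\ge f_i(x)+\langle g,y-x\rangle-\rho\|y-x\|^{1+\nu}.
\]
\end{assumption}
Assumption~\ref{as3} is not used in Theorem~\ref{thm1}. Define
\[
Q=GR/\epsilon,\qquad \kappa=1+\rho R^{1+\nu}/\epsilon,\qquad \alpha=1/(1+3\nu).
\]

Two models are considered. In a \emph{$b$-bit protocol}, agent $i$ knows $f_i$ completely and each message is a string of $b$ bits. In an \emph{oracle algorithm}, messages are unrestricted, but agent $i$ learns $f_i$ only from queries in $\mathcal B$. A \emph{$\delta$-oracle}, $0<\delta<R$, returns the value and a Clarke subgradient of $f_i$ at some point within distance $\delta$ of the query. The algorithm must work for every $\delta$-oracle.

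\begin{remark}
An unweighted sum of costs with individual Lipschitz constants $G_i$ has the form (\ref{dop}), with $G=\sum_iG_i$ and $\theta_i=G_i/G$. Agents of weight zero act as relays.
\end{remark}

\subsection{Convex Analysis}
The following lemma is a form of the known method for convex local costs \cite{Lan2020,Scaman2018,Chambolle2011}. We include a proof because we need the error $\gamma$ not to accumulate.

\begin{lemma}\label{lem1}
Let Assumptions~\ref{as1}--\ref{as2} hold, and let $\mathcal X\subseteq\mathcal B$ be a public compact convex set of diameter at most $r$. Let $\psi$ be a public convex quadratic, $h_i=f_i+\psi$, and $\gamma>0$. Suppose that a query at $x\in\mathcal X$ gives agent $i$ an affine minorant of $h_i$ on $\mathcal X$ whose value at $x$ is at least $h_i(x)-\gamma$. Then $k+1$ averagings minimize $f+\psi$ on $\mathcal X$ to accuracy $2Gr/k+3\gamma$. If the slopes of the minorants are bounded independently of $n$, so is the number of queries.
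\end{lemma}

\begin{proof}
For stacked vectors use the inner product $\sum_i\theta_i\langle x_i,x_i'\rangle$. Write $\bar x=\sum_i\theta_ix_i$, $H(x)=\sum_i\theta_ih_i(x_i)$ and $\tau=r/G$. Start from a common point with $v=0$, and iterate
\[
x_i^+=\arg\min_{z\in\mathcal X}\Big\{\hat h_i(z)+\langle v_i,z\rangle+\frac{\|z-x_i\|^2}{2\tau}\Big\},\qquad
v_i^+=v_i+\frac{2x_i^+-x_i-2\bar x^++\bar x}{\tau}.
\]
Here $\hat h_i$ is the maximum of the minorants collected so far, starting with one at the initial point. The agent queries at the minimizer and repeats the minimization until the new minorant exceeds $\hat h_i$ there by at most $\gamma$. By strong convexity, each repetition raises the minimum by a fixed amount depending on $\gamma$, $\tau$ and the slope bound. This bounds the number of queries. On termination, $h_i(x_i^+)\le\hat h_i(x_i^+)+2\gamma$.

Let $z$ stack copies of a minimizer of $f+\psi$, and let $\bar w=0$. The two updates give
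\begin{align*}
H(x^+)-H(z)+\langle v,x^+-z\rangle&\le\tau^{-1}\langle x^+-x,z-x^+\rangle+2\gamma,\\
\langle x^+,w-v^+\rangle&=\langle\tau(v^+-v)-(x^+-x),w-v^+\rangle .
\end{align*}
Add them, use $\bar v^+=0$, and put $\xi=x-\tau v$ and $\zeta=z-\tau w$. Then
\[
H(x^+)-H(z)+\langle w,x^+\rangle\le\frac{\langle\xi^+-\xi,\zeta-\xi^+\rangle}{\tau}+2\gamma
\le\frac{\|\zeta-\xi\|^2-\|\zeta-\xi^+\|^2}{2\tau}+2\gamma .
\]
Let $y$ be the mean of the $k$ iterates. The minorants at $y$ give Jensen's inequality up to $\gamma$. Thus $H(y)+\langle w,y\rangle-H(z)\le2Gr/k+3\gamma$ whenever $\|w\|\le G$. Maximize over $w$ and use $(f+\psi)(\bar y)\le H(y)+G\|y-\mathbf 1\otimes\bar y\|$.
\end{proof}

\section{Main Results}\label{sec3}

\subsection{Arbitrary Protocols}

We hide Nemirovski's function \cite{Nemirovski1994} along a path in a large tree and share it among three agents. Each step of the path is unknown to one agent. That agent holds decoys for all the alternatives, and the other two cancel them. Each cancels only one half, which keeps the Lipschitz constants bounded. The cancellation is slightly inexact, which prevents recovery of the path by hashing.

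Consider the complete $B$-ary tree of depth $T$. Write $|w|$ for depth, and $w\preceq u$ if $w$ is $u$ or an ancestor of $u$. Put $R_0=9T^{3/2}$ and $q=18R_0^2+1$. If $n\ge Cq^2T\log B$, random signs and Hoeffding's inequality give unit vectors $v_w\in\mathbb R^n$, one per node, with $|\langle v_w,v_u\rangle|\le1/q$ for $w\neq u$.

We work on the ball $\|x\|\le3R_0$ and put $y_w=\langle v_w,x\rangle$. Any $q$ of the vectors have a Gram matrix of norm at most $2$. Hence
\begin{equation}\label{list}
\text{fewer than $q$ nodes satisfy }|y_w|\ge1 .
\end{equation}
Define nonnegative functions $\sigma_w,\bar\sigma_w$ by
\[
\sigma_w^2=\sum_{u\succeq w}(|y_u|-1)_+^2,\qquad \bar\sigma_w^2=\sum_{u\text{ a sibling of }w}\sigma_u^2 .
\]
They are convex, and $\sqrt2$-Lipschitz by (\ref{list}). For nonroot nodes $u$, leaves $z$ and arbitrary nodes $w$, set
\begin{align*}
L_u&=-y_u+20\bar\sigma_u-3|u|,& f^z&=\max_{\text{root}\prec u\preceq z}L_u,\\
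e_u&=\max_{u'\text{ a sibling of }u}(\sigma_{u'}-\bar\sigma_{u'})_+,& g_w&=\min_{z\succeq w}\Big\{f^z+800\max_{w\prec u\preceq z}e_u\Big\},
\end{align*}
with $g_z=f^z$. All these functions are $C$-Lipschitz, and $f^z$ is convex.

Fix an integer $M$ and make the following independent uniform choices. Each internal node $w$ points to a child $\pi(w)$. Each nonroot node $u$ receives $t_u\in\{0,1/M,\dots,1-1/M\}$ and $\xi_u\in\{0,1\}$. Let $z^\star$ be the leaf reached from the root by following the pointers, and let $\phi_w=g_{\pi(w)}-g_w$.

For $i\in\{0,1,2\}$, put $H_{i,w}=0$ at the leaves. At an internal node $w$, with $j=|w|\bmod3$, put
\begin{equation}\label{share}
\begin{aligned}
H_{j,w}&=H_{j,\pi(w)}+\sum_{u}\Big(t_u+\frac{\xi_u}{M}\Big)H_{j,u},\\
H_{i,w}&=H_{i,\pi(w)}+\frac12\Big(\phi_w-\sum_{u}t_uH_{j,u}\Big),\qquad i\ne j,
\end{aligned}
\end{equation}
where $u$ runs over the children of $w$ other than $\pi(w)$. Finally, let $h_i=g_{\rm root}+3H_{i,\rm root}$.

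\begin{lemma}\label{lem2}
For every outcome of the random choices, each $h_i$ is $C$-Lipschitz, and
\[
\big|(h_0+h_1+h_2)/3-f^{z^\star}\big|\le CTR_0/M .
\]
\end{lemma}

\begin{proof}
Fix $x$. Call $w$ \emph{live} if
\begin{equation}\label{live}
20\bar\sigma_u+1<21\sigma_w+\sigma_u\quad\text{for all nonroot }u\preceq w .
\end{equation}
The live nodes form a subtree containing the root. A live nonroot node satisfies $\bar\sigma_u<1.1\sigma_u$ and $\sigma_u>1/22$. Call a nonroot node \emph{contested} if $\bar\sigma_u>0.9\sigma_u$.

\textit{Step 1.} Show that a live path has at most one contested node, and that the live subtree has at most two leaves.

Suppose that $u\prec w$ are both live and contested. Then (\ref{live}) gives $17\sigma_u<21\sigma_w$. This contradicts $\sigma_u^2\ge\sigma_w^2+\bar\sigma_w^2\ge1.81\sigma_w^2$.

Two live siblings $u,u'$ are both contested, because $\bar\sigma_u\ge\sigma_{u'}>\sigma_u/1.1$. Three siblings cannot all be live, because the smallest would have $\bar\sigma_u\ge\sqrt2\sigma_u$. So the live subtree branches at most once, into two paths.

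\textit{Step 2.} Show that $\phi_w(x)=0$ if $w$ is not live, or if $\pi(w)$ is live and uncontested.

From any node, repeatedly moving to a child with the largest $\sigma$ reaches a leaf with $e_u=0$ along the way. Hence $g_w$ lies between the least and the greatest value of $f^z$ over $z\succeq w$.

Every strict descendant $u'$ of $w$ has $L_{u'}\le21\sigma_w-2-3|w|$. If (\ref{live}) fails at $u$, then $L_u$ is at least this number. So all $f^z$ with $z\succeq w$ coincide, and $\phi_w=0$.

Now let $u=\pi(w)$ be live and uncontested, and put $\sigma=(\sigma_u^2+\bar\sigma_u^2)^{1/2}\le1.35\sigma_u$. For each leaf $z\succeq w$,
\[
-\sigma-1\le3(|w|+1)+\max_{w\prec u'\preceq z}L_{u'}\le21\sigma+1 .
\]
Thus these $f^z$ differ by at most $22\sigma+2<74\sigma_u$. Each sibling $u'$ of $u$ has $800e_{u'}\ge80\sigma_u$, whereas $e_u=0$. The minimum defining $g_w$ is therefore attained through $u$, and $g_w=g_u$.

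\textit{Step 3.} Bound the coefficients.

Expand any $H_{i,w_0}$ by (\ref{share}) as $\sum_wa_w\phi_w$. Along a downward path, exactly one function $H_{i',w}$ occurs at each node. Its multiplier starts at $1$ and does not increase in magnitude. If $a_w\ne0$, then $a_w$ is half of this multiplier. If, in addition, the path does not follow $\pi(w)$, the multiplier is at least halved.

So the nodes at which the path leaves the pointer contribute at most $1$ to $\sum|a_w|$. On a maximal live path, Steps 1 and 2 leave at most two other nodes with $\phi_w(x)\ne0$: the last node and the parent of the contested node. Hence
\[
\sum_{w:\ \phi_w(x)\ne0}|a_w|\le4 .
\]
On a line, the derivative of a Lipschitz function vanishes almost everywhere on its zero set. It follows that every $H_{i,w_0}$ is $C$-Lipschitz. It vanishes at $x=0$, so it is bounded by $CR_0$.

Summing (\ref{share}) over the three agents gives
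\[
\sum_iH_{i,w}=\sum_iH_{i,\pi(w)}+\phi_w+\frac1M\sum_u\xi_uH_{j,u}.
\]
Only live children contribute to the last sum, and there are at most two. Telescoping along the path to $z^\star$ completes the proof.
\end{proof}

\begin{theorem}\label{thm1}
Suppose Assumption~\ref{as1} holds, $N\ge3$, and $Q\ge C$.
\begin{itemize}
\item[i)] Give weight $1/3$ to three suitable agents, and let $n\ge CQ^{14}\log(nNb)$. Every randomized $b$-bit protocol that solves all instances satisfying Assumption~\ref{as2} uses at least $cDQ^2$ rounds. This holds even for $C^\infty$ local costs with a strictly convex sum.
\item[ii)] For all weights and dimensions, if $b\ge Cn\log(nNQ)$, then $CDQ^2$ rounds suffice under Assumption~\ref{as2}. If every $f_i$ is also convex, $CDQ$ rounds suffice.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Construct the instances.

Let $\mu$ be a product of smooth even bump densities of width $n^{-1/2}$, supported in the unit ball. Its second derivatives in unit directions have $L^1$ norm at most $Cn^2$. Put
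\[
\tilde h_i=h_i*\mu+\frac{T\|x\|^2}{10R_0^2},\qquad M=\lceil Cn^2R_0^3\rceil .
\]
After convolution, the error in Lemma~\ref{lem2} has Hessian norm at most $Cn^2TR_0/M\le T/(10R_0^2)$. So the mean of the $\tilde h_i$ is strictly convex on $\|x\|\le2R_0$. On $\|x\|\le R_0$ it is within $C+T/10$ of $f^{z^\star}$.

Give the three agents the costs $s\mapsto(\epsilon/T)\tilde h_i(R_0s/R)$, and give the others zero cost. Assumption~\ref{as2} then holds for $T=\lfloor cQ^2\rfloor$.

The point $x^\star=6T\sum_{\text{root}\prec u\preceq z^\star}v_u$ has norm at most $R_0$. It has $|y_u|\le1$ off the path and $y_u\ge6T-1$ on it, so $f^{z^\star}(x^\star)\le-6T$. For large $T$, a rescaled $\epsilon$-solution $x$ therefore satisfies
\[
-y_{z^\star}-3T\le f^{z^\star}(x)\le-4T .
\]
By (\ref{list}), it determines a list of fewer than $q$ leaves that contains $z^\star$.

\textbf{Part 2.} Reduce to three players who speak in turn.

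Let $d=\max\{1,\lfloor D/2\rfloor\}$. Choose the agents $i_0,i_1,i_2$ so that the distance from $i_k$ to $i_l$ is at least $d$ whenever $k>l$. For $D\ge2$, take the end, the middle and the start of a shortest path of length $D$. For $D=1$, take any three agents.

Consider a window of $d$ rounds, given all earlier messages. In this window, the messages of $i_k$ are determined by its own cost, the coins, and the messages of those $i_l$ with $l<k$. The window can thus be simulated by three public announcements, made by players $0,1,2$ in this order. At the end, player $0$ announces its list.

A protocol with $t$ rounds becomes one with $3\lceil t/d\rceil+1$ announcements. Each has at most $b'=N^2b+qT\lceil\log_2B\rceil$ bits.

\textbf{Part 3.} Eliminate one announcement per level.

In the \emph{game at $w$}, player $i$ holds $H_{i,w}$, and player $j=|w|\bmod3$ speaks first. The goal is to list the end of the pointer path from $w$. We claim that a protocol for this game yields a protocol for the game at some child, with one announcement fewer and with success probability smaller by at most $M\sqrt{2b'/B}$.

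We may fix the coins. The first announcement $Z$ is then a function of $\sum_u\tau_uH_{j,u}$, where $u$ runs over all $B$ children. Here $\tau_{\pi(w)}=1$, and $\tau_u=t_u+\xi_u/M$ otherwise.

Consider the auxiliary experiment in which $\tau_u=t_u+\xi_u/M$ for \emph{every} child. Let $\Xi$ consist of all these $t_u$ and the instances of the games at all children. The bits $\xi_u$ are independent given $\Xi$, so the mutual informations, in nats, satisfy
\[
\sum_uI(Z;\xi_u\mid\Xi)\le b' .
\]
Let $P_u(\tau)$ be the law of $Z$ in this experiment, given $\Xi$, when $\tau_u$ is set to $\tau$. It does not depend on $t_u$. By Pinsker's inequality,
\[
I(Z;\xi_u\mid\Xi)\ge\tfrac12\,\mathbb E\,\mathrm{TV}\big(P_u(t_u),P_u(t_u+1/M)\big)^2 ,
\]
where TV is the total variation distance. Average over a uniform child and apply the Cauchy--Schwarz inequality. Then add the distances for the $M$ equally likely values of $t_u$. This gives
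\begin{equation}\label{tv}
\mathbb E\,\mathrm{TV}\big(P_u(0),P_u(1)\big)\le M\sqrt{2b'/B}.
\end{equation}
For $u=\pi(w)$, the law of $Z$ in the real game is $P_u(1)$. The law $P_u(0)$ does not depend on the instance at $u$.

The new protocol is as follows. Publicly sample $u=\pi(w)$, the instances and numbers $t_{u'}$ of the other children, and $Z\sim P_u(0)$. The players receive an instance at $u$. The two players other than $j$ form their inputs by (\ref{share}), which does not involve the bits $\xi_{u'}$. Player $j$ privately samples these bits from their conditional law in the real game, given its input, the public data and $Z$. If that law is undefined, it picks them arbitrarily.

The players now continue the old protocol. By (\ref{tv}), the joint law is within $M\sqrt{2b'/B}$ of the real one. Fixing the sampled public data and the coins proves the claim.

Suppose that there are at most $T-1$ announcements. Eliminating all of them leaves a fixed list, while the target is uniform among at least $B$ leaves. The original success probability is thus at most
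\[
q/B+TM\sqrt{2b'/B}.
\]
This is below $2/3$ for $B=(nNb)^C$, and the assumption on $n$ supplies the vectors $v_w$ for this $B$. Hence $3\lceil t/d\rceil+1\ge T$, which proves i).

\textbf{Part 4.} Prove ii).

The agents mollify their costs with a common narrow kernel, which preserves convexity of the sum. The projected subgradient method then needs $CQ^2$ averagings, each with error at most $c\epsilon/R$.

For convex costs, use Lemma~\ref{lem1} with $k=\lceil CQ\rceil$ and $\gamma=\epsilon/12$. Errors of $R/k^2$ in the averages shift all $v_i$ by a common vector of norm at most $CG/k$. This adds $CGR/k$ to the bound. In both cases, $Cn\log(nNQ)$ bits give the required precision.
\end{proof}

\begin{remark}
Part 3 combines round elimination \cite{Miltersen1998} with a chain of small shifts, an idea from the lower bound for $\ell_\infty$ estimation \cite{BarYossef2004}. The penalty $\bar\sigma$ is related to the wall function of \cite{Bubeck2019}. The new ingredient is the sharing rule (\ref{share}), together with its depth-independent Lipschitz bound.
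\end{remark}

\subsection{Distributed Algorithm}\label{secalg}

Under Assumption~\ref{as3}, part of the saving in communication can be recovered. Following \cite{Asi2021}, we apply an accelerated stochastic method \cite{Lan2012} to the Moreau envelope, and reduce bias by multilevel sampling. For $\nu<1$, a quadratic term need not convexify the local costs, so the algorithm calls itself at small scales.

The recursion requires a slightly wider problem. An \emph{instance} asks to minimize $f+\psi$ to expected error $\epsilon$ over a public compact convex set $\mathcal X\subseteq\mathcal B$, where $\psi$ is a public convex quadratic. In this and the next subsection, $R$ denotes a bound on the diameter of $\mathcal X$. For (\ref{dop}), this changes $Q$ and $\kappa$ only by constant factors.

Fix an integer $K\ge1$, put $\epsilon_0=c\epsilon$, and define
\[
\lambda=\frac{\epsilon_0K^2}{R^2},\qquad r_j=\frac{2^{-j}R}{K^{3/2}}\ \ (j\in\mathbb Z),\qquad m=\frac{G}{\lambda r_0}=\frac{GR}{\epsilon_0\sqrt K},\qquad J=\lceil\log_2\sqrt K\rceil .
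\]
For $y\in\mathcal X$, let $P(y)$ minimize $h_y=f+\psi+\frac\lambda2\|\cdot-y\|^2$ on $\mathcal X$, with value $V(y)$. The Moreau envelope $V$ is convex and has the same minimum as $f+\psi$. Its gradient $\lambda(y-P(y))$ is $\lambda$-Lipschitz.

\emph{Halving step $j$} starts from a point within $2r_j$ of $P(y)$. It minimizes $h_y$ to accuracy $\lambda r_j^2/2$ on the part of $\mathcal X$ within $2r_j$ of that point. By strong convexity, the result is within $r_j$ of $P(y)$. The minimizer of the public function $h_y-f$ on $\mathcal X$ is within $G/\lambda=mr_0$ of $P(y)$, and serves as the first point. The first step has the largest index $j\le0$ with $2r_j\ge mr_0$. Let $X_j$ be the result of running the steps up to $j$.

Put $p=1+\alpha(1-\nu)<2$. Draw $j\in\{1,\dots,J\}$ with probability $\pi_j=2^{-j(p+2)/2}$, and set
\begin{equation}\label{ml}
\hat P(y)=X_0+(X_j-X_{j-1})/\pi_j ,
\end{equation}
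using separate runs. With the remaining probability, set $\hat P(y)=X_0$. From $x_0=z_0\in\mathcal X$, iterate for $k=1,\dots,K$:
\begin{equation}\label{alg}
y_k=\frac{(k-1)x_{k-1}+2z_{k-1}}{k+1},\qquad
z_k=\Pi_{\mathcal X}\Big(z_{k-1}-\frac k4\big(y_k-\hat P(y_k)\big)\Big),\qquad
x_k=\frac{(k-1)x_{k-1}+2z_k}{k+1}.
\end{equation}
The output is $X_0$ computed at $y=x_K$.

\subsection{Convergence Analysis}\label{secconv}

\begin{theorem}\label{thm2}
Suppose Assumptions~\ref{as1}--\ref{as3} hold and $Q\ge1$. For all weights and all sufficiently small $\delta$, a randomized oracle algorithm solves (\ref{dop}) in at most
\[
C_\nu\,D\min\{Q\kappa^{1/(1+3\nu)},\,Q^2\}
\]
rounds. Each message holds $O(n)$ numbers. The admissible $\delta$ and the bound on the number of queries are independent of $n$.
\end{theorem}

\begin{proof}
A $\delta$-oracle gives the inequality of Assumption~\ref{as3} at the query point, with an additive error that tends to zero with $\delta$, uniformly in $n$. Each algorithm below has a bounded number of steps, so one small $\delta$ serves for all of them.

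\textbf{Part 1.} Analyze (\ref{alg}).

Suppose that the errors $e_k=\lambda(P(y_k)-\hat P(y_k))$ satisfy, conditionally on the past,
\begin{equation}\label{mom}
\|\mathbb Ee_k\|\le4\epsilon_0/R,\qquad \mathbb E\|e_k\|^2\le CK\epsilon_0^2/R^2 .
\end{equation}
Let $z$ minimize $V$, and put $\Delta_k=\frac{k(k+1)}2(V(x_k)-V(z))$. Smoothness and convexity at $y_k$ give
\[
\Delta_k\le\Delta_{k-1}+k\langle\nabla V(y_k),z_k-z\rangle+\lambda\|z_k-z_{k-1}\|^2 .
\]
The projection inequality and Young's inequality then give
\[
\Delta_k\le\Delta_{k-1}+2\lambda\big(\|z-z_{k-1}\|^2-\|z-z_k\|^2\big)+k\langle e_k,z-z_{k-1}\rangle+\frac{k^2\|e_k\|^2}{4\lambda}.
\]
Summing and using (\ref{mom}) yields $\mathbb EV(x_K)-V(z)\le C\epsilon_0$. The output has value at most $V(x_K)+\lambda r_0^2/2\le V(x_K)+\epsilon_0$. Its expected error is thus at most $\epsilon$.

\textbf{Part 2.} Implement the steps at large scales.

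Call step $j$ \emph{easy} if $\rho r_j^{1+\nu}\le\lambda r_j^2/16$. Then $\rho t^{1+\nu}\le\lambda(r_j^2+t^2)/16$ for all $t\ge0$. The quadratic term of $h_y$ absorbs the $t^2$ part, so Lemma~\ref{lem1} applies with $\gamma=\lambda r_j^2/12$. The step takes $C(m2^j+1)$ averagings. If step $j\ge0$ is easy, then so are all earlier steps, and $X_j$ costs $C(m+1)2^j$ averagings.

Let $A(\bar\kappa)$ be the infimum of those $A\ge1$ for which every instance with $\kappa\le\bar\kappa$ can be handled with at most $A\kappa^\alpha(Q+\kappa^\alpha)$ averagings in expectation. Here we admit only algorithms with the message, query and tolerance properties stated in the theorem.

If $K\ge C\kappa^{1/(2\nu)}$, then step $J$ is easy, and using $X_J$ in place of (\ref{ml}) satisfies (\ref{mom}). Hence $A(\bar\kappa)$ is finite for every $\bar\kappa$. It remains to show that it is bounded.

\textbf{Part 3.} Implement the remaining steps recursively.

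Take $K=\lceil C\kappa^{2\alpha}\rceil$, so that step $0$ is easy. For $1\le l\le J$, step $l$ with expected error $\lambda r_l^2/8$ is an instance with parameters
\[
Q_l\le Cm2^l,\qquad \kappa_l\le C2^{l(1-\nu)}\le C\kappa^{\alpha(1-\nu)} .
\]
Since $\alpha(1-\nu)<1$, we have $\kappa_l\le\kappa$ once $\kappa$ exceeds a constant $\kappa_0$.

To compute $X_j$, run each of the steps $1,\dots,j$ independently $3j$ times, and keep the best result according to the oracle values. Each run has error at most $\lambda r_l^2/4$ with probability at least $1/2$. So some step fails with probability at most $j8^{-j}\le4^{-j}$. Even then, $\|X_j-P(y)\|\le3r_0$. Therefore
\[
\mathbb E\|X_j-P(y)\|^2\le10r_j^2 .
\]
The estimator (\ref{ml}) has mean $\mathbb EX_J$, and $\sum_j4^{-j}/\pi_j<\infty$. This proves (\ref{mom}).

The expected cost of $X_j$ is at most $Cj(m+1)2^{pj}A(\min\{\kappa,C2^j\})$. Also, $K(m+1)\le C\kappa^\alpha(Q+\kappa^\alpha)$. Consequently,
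\[
A(\bar\kappa)\le A(\kappa_0)+C+C\sum_{j\ge1}j\,2^{-j(2-p)/2}A(\min\{\bar\kappa,C2^j\}).
\]
Beyond a fixed index, the terms of the series contribute at most $A(\bar\kappa)/2$. By Part 2, the earlier terms are bounded independently of $\bar\kappa$. Hence $A$ is bounded.

If $\kappa^\alpha\le Q$, run the algorithm with expected error $\epsilon/6$ and stop it after six times its expected cost bound. Markov's inequality gives the theorem in this case.

\textbf{Part 4.} Treat the case $\kappa^\alpha>Q$.

Let $g$ be the weighted average of the oracle subgradients at $x$. Apply Assumption~\ref{as3} at $x+\tau(y-x)$, with $0<\tau\le1$, and use convexity of $f$. As $\delta\to0$,
\[
f(y)\ge f(x)+\langle g,y-x\rangle-\rho\tau^\nu R^{1+\nu}-o(1)/\tau .
\]
For small $\tau$, and then small $\delta$, the last two terms total at most $\epsilon/2$ in magnitude. The projected subgradient method therefore needs $CQ^2$ averagings.
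\end{proof}

\subsection{Optimality of the Algorithm}

The convex lower bound \cite{Arjevani2015} uses a chain whose links belong alternately to two agents. All its links carry force at once, and the Lipschitz bound then limits its length. We use a longer chain of $K$ blocks of $m$ links, in which the total squared force is that of only $O(1+\log K)$ blocks. A term of Nemirovski type pulls each block forward. A nonconvex term cancels the pull on the end of a block until all its links have been discovered.

In this subsection $K,m\ge1$ are arbitrary integers, $T=Km$, and $\ell=1+\log K$. For $x=(x_0,\dots,x_T)$, put $u_k=x_{km}$ and $p_j=x_j-x_{j+1}$. Link $j$ belongs to block $k=\lfloor j/m\rfloor$. We give $\mathbb R^{T+1}$ the Euclidean norm
\[
\|x\|^2=\frac1m\sum_{j=0}^Tx_j^2+\sum_{k=0}^Ku_k^2 ,
\]
and write $\|\cdot\|_k$ for its restriction to the coordinates $j\ge km$. Let $\mathcal E_j=\{x:x_l=0\text{ for all }l>j\}$. For $0\le k\le K$, define
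\[
S_k(x)=\min\{y_{km}+16m\|x-y\|_k:\ 2K\ge y_{km}\ge\dots\ge y_T\ge0\}.
\]
This function is convex and $16m$-Lipschitz. It satisfies $|u_k|\le S_k$ and $S_{k+1}\le S_k$. It does not increase under projection onto any $\mathcal E_j$, since $y$ can be projected too.

For a parameter $\Lambda\ge1$ and a scalar variable $z$, put
\[
\eta_k=1+u_k+\frac{z+u_k+k}{\Lambda},\qquad \eta_k'=2\eta_k+u_k,\qquad
\mathcal A(x)=\max_{0\le k\le K}\{\Lambda(S_k-u_k)-u_k-k\}.
\]
The convex set $\mathcal D=\{(x,z):z\ge\mathcal A(x)\}$ is exactly the set where $\eta_k\ge1+S_k$ for all $k$. With $\varphi(t)=(1+|t|)\log(1+|t|)-|t|$, define on $\mathcal D$
\begin{align*}
E_j&=\frac{\eta_k}m\varphi\Big(\frac{mp_j}{\eta_k}\Big)+\frac{\eta_k'}m\varphi\Big(\frac{mp_j}{\eta_k'}\Big),&
W_k&=\frac{(u_k-u_{k+1})^2(|u_k|+2|u_{k+1}|)^2}{\eta_k^3},\\
\Gamma_i&=z+4\sum_{k<K}W_k+C_0\sum_{j<T,\ j\equiv i}E_j,& F_i(x)&=\Gamma_i(x,\mathcal A(x)),
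\end{align*}
where $i\in\{0,1\}$ and congruences are modulo $2$.

\begin{lemma}\label{lem3}
For suitable absolute constants $C_0,C_1$ and $\Lambda=C_1\ell$, the following statements hold.
\begin{itemize}
\item[i)] Each $F_i$ is $Cm\ell$-Lipschitz, and $F=(F_0+F_1)/2$ is convex.
\item[ii)] $F_i(x+h)\ge F_i(x)+\langle g,h\rangle-C\min\{\|h\|^2,\sqrt\ell\|h\|\}$ for all $g\in\partial F_i(x)$.
\item[iii)] If $j<T$, $j\not\equiv i$ and $x\in\mathcal E_j$, then $\partial F_i(x)$ meets $\mathcal E_j$.
\item[iv)] $F(x)\ge-x_T-K$. The point $x^\star=2K\mathbf1$ has $F(x^\star)=-2K$ and $\|x^\star\|\le4K^{3/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement iv) follows from $F\ge\mathcal A$ and direct evaluation. For the others, put $t_j=mp_j/\eta_k$, and let $s_k=(u_k-u_{k+1})/\eta_k$ be the mean of $t_j$ over block $k$. Let $\omega(t)=|t|-\log(1+|t|)$. This function is convex and $1$-Lipschitz. It satisfies $\omega=t\varphi'-\varphi$ and $(\varphi')^2\le2\omega\le t^2$.

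\textit{Step 1.} Show that on $\mathcal D$, with $C$ independent of $\Lambda$,
\begin{equation}\label{key}
\frac1m\sum_{j\text{ in block }k}|t_j|\le1,\qquad \frac1m\sum_{j<T}\omega(t_j)\le C\ell,\qquad \sum_{k<K}s_k^2\le C\ell .
\end{equation}

Let $y$ attain $S_k$, and put $d=\|x-y\|_k$. For $j\ge km$, write $p_j=(y_j-y_{j+1})+q_j$. The differences of $y$ are nonnegative with sum at most $y_{km}$, and $\sum q_j^2\le4md^2$. So the sum of $|p_j|$ over block $k$ is at most $y_{km}+2md\le S_k$. This is the first bound.

Next use $\omega(a+b)\le|a|+b^2/2$. It shows that any set of blocks $l\ge k$ with $\eta_l\ge S_k/2$ contributes at most $3$ to the second expression. If $S_0\le16K$, grouping the blocks by the dyadic size of $1+S_l$ gives at most $C\ell$ such sets. If $S_0>16K$, use the decomposition for $k=0$. All $u_l$ then lie in $[-d,2K+d]$ with $d\le S_0/16$, so
\[
\eta_l\ge\eta_0-2|u_l-u_0|\ge S_0-4K-4d\ge S_0/2 ,
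\]
and one set suffices. The third bound follows from Jensen's inequality and $\omega(s)\ge s^2/4$ for $|s|\le1$.

\textit{Step 2.} Prove i).

Fix a block and drop its index. Put $r=u_k/\eta\in[-1,1]$ and $s'=s/(2+r)$. Let dots denote derivatives along a line in $\mathcal D$. For affine $\eta$ and $a$, the second derivative of $\eta\,\Phi(a/\eta)$ is $\eta$ times the Hessian form of $\Phi$ at the derivative of $a/\eta$.

Since $\varphi''=1/(1+|t|)$, the Cauchy--Schwarz inequality and (\ref{key}) give
\[
\sum_{j\text{ in the block}}\ddot E_j\ge\frac\eta2\big(\dot s^2+(\dot s')^2\big)\ge c\eta\,(\dot s^2+s^2\dot r^2).
\]
The last step uses $|s\dot r|\le3|\dot s|+9|\dot s'|$. Moreover, $W=\max\{W^+,W^-\}$, where $W^\pm=\eta s^2(r\pm2(r-s))^2$. Hence $\ddot W^\pm\ge-C\eta(\dot s^2+s^2\dot r^2)$. For large $C_0$, the function $\Gamma_0+\Gamma_1$ is therefore convex on $\mathcal D$.

The derivatives of $E_j$ in $\eta_k$ and $\eta'_k$ lie in $[-\omega(t_j)/m,0]$. The derivative of $W_k$ in $\eta_k$ lies in $[-27s_k^2,0]$. By (\ref{key}), a large $C_1$ ensures
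\begin{equation}\label{mono}
0\le\partial_z\Gamma_i\le1\quad\text{on }\mathcal D .
\end{equation}
Thus $F$ is the partial minimum over $z$ of a convex function, and is convex.

For a unit vector $h$, we have $\sum_j(h_j-h_{j+1})^2\le4m$. Also, $\sum_j\varphi'(t_j)^2\le Cm\ell$. At fixed $\eta_k$, the derivatives of $W_k^\pm$ in $u_k,u_{k+1}$ are at most $C|s_k|$ in magnitude. So the $x$-derivatives of $\Gamma_i$ are bounded by $Cm\ell$. Since $\mathcal A$ is $Cm\ell$-Lipschitz, (\ref{mono}) completes the proof of i).

\textit{Step 3.} Prove ii).

Take two points of $\mathcal D$. In a given block, let $\Delta u$ be the change in $(u_k,u_{k+1})$. Write $W^\pm=a^2/\eta^3$, with $a=(u_k-u_{k+1})(u_k\pm2u_{k+1})$, and choose the sign that is active at the first point. Along the segment between the points,
\[
\ddot W^\pm=\eta^{-3}\big[3(\dot a-2a\dot\eta/\eta)^2-\dot a^2+2a\ddot a\big]\ge-C|\Delta u|^2 .
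\]
Also, $W^\pm$ is a convex function of $(\sqrt{|a|},\eta)$. Marking the second point by tildes, we obtain
\[
\tilde W^\pm-W^\pm-\partial_\eta W^\pm\,(\tilde\eta-\eta)\ge-4|a|\eta^{-3}(|a|-|\tilde a|)_+\ge-C|s_k||\Delta u| ,
\]
because $|a|\le3|s_k|\eta^2$ and $|a|-|\tilde a|\le C\eta|\Delta u|$.

Sum each of these two estimates over the blocks, and use (\ref{key}) and the convexity of $E_j$. It follows that $\Gamma_i$ lies above its linearization up to $C\min\{\|h\|^2,\sqrt\ell\|h\|\}$, where $h$ is the change in $x$ alone.

By (\ref{mono}) and the convexity of $\mathcal A$, the inequality in ii) then holds at each $x$ for some $g$. In particular, $\tilde F_i=F_i+C\|\cdot\|^2$ is convex. At points of differentiability, this $g$ is the gradient. Taking limits and convex hulls gives ii) for all Clarke subgradients.

\textit{Step 4.} Prove iii).

Let link $j$ lie in block $k$, let $h\perp\mathcal E_j$, and put $v=h_{(k+1)m}$. We show that the directional derivative $F_i'(x;h)$ is nonnegative.

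First fix $z$ and move $x$ along $h$. Links before $j$ do not change, link $j$ is absent from $\Gamma_i$, and later links change only to second order. Among the $W_l$, only $W_k$ changes to first order. The derivative of $4W_k$ is
\[
4\eta_k^{-3}\big(4|u_k|^3|v|-2u_k^3v\big)\ge8(|u_k|/\eta_k)^3|v|\ge0 .
\]

If an index $l\le k$ attains $\mathcal A(x)$, then $\mathcal A'(x;h)\ge0$, because $S_l$ does not increase under projection. The claim follows from (\ref{mono}).

Otherwise $\mathcal A(x)=-k-1$ and $u_k>1$. In this case $\mathcal A'(x;h)\ge-|v|$, and $\eta_k=1+u_k+(u_k-1)/\Lambda\le2u_k$. So $4W_k$ contributes at least $|v|$, and (\ref{mono}) again gives the claim.

The convex function $\tilde F_i$ therefore does not increase under projection onto $\mathcal E_j$. Hence the projection of a subgradient at $x\in\mathcal E_j$ is again a subgradient.
\end{proof}

\begin{theorem}\label{thm3}
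Suppose Assumption~\ref{as1} holds and $Q\ge C$. Give weight $1/2$ to two agents at distance $D$. Fix $\rho\ge0$, $\nu\in(0,1]$, any tolerance $\delta>0$, and any finite query budget. In all sufficiently large dimensions, every randomized oracle algorithm that solves all instances satisfying Assumptions~\ref{as2}--\ref{as3} uses at least
\[
\frac{cD}{\log^2Q}\,\min\{Q\kappa^{1/(1+3\nu)},\,Q^2\}
\]
rounds.
\end{theorem}

\begin{proof}
\textbf{Part 1.} Choose the instance.

Let $v_0,\dots,v_T$ be a uniformly random orthonormal family in $\mathbb R^n$. Let $x(s)$ be the point of $\mathbb R^{T+1}$ whose coefficients in the normalized coordinate basis are $4K^{3/2}\langle v_j,s\rangle/R$. Let the distance from agent $i_0$ to agent $i_1$ be $D$. Give $i_k$ the cost $(2\epsilon/K)F_k(x(s))$, and give the others zero cost.

By Lemma~\ref{lem3}, Assumptions~\ref{as2}--\ref{as3} hold if
\[
Cm\ell\sqrt K\le Q,\qquad C\sqrt\ell\,K^{(1+3\nu)/2}\le\kappa-1 .
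\]
Every point with $|x_T|<K/2$ has error greater than $\epsilon$. With $L=\log Q$ and a small constant $c_1$, take
\[
K=\big\lfloor c_1\min\{(\kappa/L)^{2\alpha},(Q/L)^2\}\big\rfloor,\qquad m=\big\lfloor\sqrt{c_1}\,Q/(L\sqrt K)\big\rfloor .
\]
If $K\ge1$, both conditions hold and $T\ge c\min\{Q\kappa^\alpha,Q^2\}/L^2$.

If $K=0$, then $\kappa^\alpha\le CL$. In this case use instead the convex chain $F_i=|x_0-1|+2\sum_{j\equiv i}|p_j|$, with the standard norm. It is $C\sqrt T$-Lipschitz and satisfies iii) of Lemma~\ref{lem3}. Its mean is at least $|1-x_T|$ and vanishes at $\mathbf1$. Rescaling permits $T=\lfloor cQ\rfloor$, which gives the same bound on $T$.

\textbf{Part 2.} Show that at least $D\lfloor T/2\rfloor$ rounds are needed.

We use the random rotation argument of \cite{Woodworth2017}. At a query $s$, the oracle of $i_k$ finds the least $j<T$ with $j\not\equiv k$ such that $|\langle v_l,s\rangle|\le\delta/T$ for all $l>j$. It removes these components from $s$ and answers with a subgradient from iii) of Lemma~\ref{lem3}. If there is no such $j$, it answers at $s$. This is a $\delta$-oracle.

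Suppose that fewer than $D\lfloor T/2\rfloor$ rounds are used. Say that the computation after $t$ rounds lies in phase $h=\lfloor t/D\rfloor$. Define a reference run in which, during phase $h$, the oracle of $i_0$ treats $\langle v_l,s\rangle$ as zero for $l>2h+1$. The oracle of $i_1$ does the same for $l>2h$.

Information needs $D$ rounds to travel from $i_0$ to $i_1$. By induction, the reference queries of $i_1$ in phase $h$ depend only on the coins and $v_0,\dots,v_{2h}$. All other data in that phase depend only on the coins and $v_0,\dots,v_{2h+1}$. In particular, the reference outputs are determined by the coins and $v_0,\dots,v_{T-1}$.

Given the preceding vectors, each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Each ignored inner product therefore has second moment at most $R^2/(n-T)$. So does the inner product of an output with $v_T$.

Apply Chebyshev's inequality and a union bound over the query budget. With probability tending to one as $n\to\infty$, the real and reference runs coincide, and the outputs have error greater than $\epsilon$. Some fixed family $(v_l)$ thus defeats the algorithm.
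\end{proof}

\begin{remark}
For fixed $G,R,\rho>0$, Theorems~\ref{thm2} and \ref{thm3} give the exponent $1+1/(1+3\nu)$ in $1/\epsilon$. The digraph enters the worst-case round counts only through its diameter, so imbalance carries no further cost. The algorithms use the graph and the problem constants, and are not fully distributed in the sense of \cite{Zhang2022}. The lower bounds apply all the more to algorithms that lack this information.
\end{remark}

\section{Illustrative Examples}\label{sec4}

\subsection{Example 1}
The first example of \cite{Zhang2022} contains a power $\|s-a\|^{4/3}$, whose gradient is not Lipschitz. Consider $f_i(s)=\chi_i(s)+\beta_i\|s-a_i\|^{4/3}$, where $\chi_i$ is convex and Lipschitz, $\beta_i$ has either sign, and the sum is convex. The gradient of the power is H\"older continuous of order $1/3$, so Assumption~\ref{as3} holds with $\nu=1/3$. Theorem~\ref{thm2} gives $O(D\epsilon^{-3/2})$ rounds in every dimension.

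\subsection{Example 2}
Suppose that sensors hold convex robust losses and disguise them by adding Lipschitz functions with zero sum, in the spirit of \cite{Gade2016}. The global cost is unchanged. Every instance of Assumption~\ref{as2} has this form, since $f_i=f+(f_i-f)$. Under the conditions of Theorem~\ref{thm1}, a solver that sees only the disguised costs may therefore need $\Omega(D\epsilon^{-2})$ rounds, although $O(D\epsilon^{-1})$ suffice for the original losses.

\section{Conclusion}\label{sec5}
For nonsmooth costs in high dimension, convexity of the sum does not replace convexity of the summands. With three or more agents, dropping local convexity squares the worst-case number of network-wide exchanges for every protocol with subexponential messages. Under a H\"older bound on the nonconvexity, the exponent for oracles with positive tolerance is $1+1/(1+3\nu)$. It remains open to remove the logarithmic gap, to extend Theorem~\ref{thm3} to exact oracles or $b$-bit protocols, and to prove Theorem~\ref{thm1} for two agents.

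\end{document}
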